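# Smooth Global Concave Rewards in Communicating MDPs: Variance-Dependent Regret and the Price of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows a single trajectory of an unknown communicating Markov decision process and is paid an $L$-Lipschitz, $\beta$-smooth concave function of her average outcome vector. With its best tuning, the algorithm of Cheung (2019) has anytime regret $\tilde O(LD\sqrt{\Gamma SA/T}+\sqrt{\beta LD/T})$, where $D$ is the diameter and $\Gamma$ is the largest support of a transition. Under the same assumptions, and without knowing $D$, we obtain
$$\tilde O\Big(\sigma_*\sqrt{SA/T}+(S^2A)^{4/3}(\beta L^2D^2)^{1/3}\,T^{-2/3}\Big).$$
Both bounds omit terms of order $1/T$. Here $\sigma_*^2$ is a one-step variance of the scalar problem obtained by linearizing the reward at the optimum. It is controlled by the bias span of that problem, never exceeds $5L^2D$, and can vanish. We show that the dependence of the second term on $\beta,L,D$ and $T$ is optimal for anytime algorithms. Under quadratic growth, the expected regret of the same algorithm is $\tilde O(T^{-2/3})$, and this exponent is optimal too.

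## 1 Introduction

In an online MDP with Global concave Rewards (MDPwGR), each action produces a vector of outcomes, and performance is a concave function $g$ of the time average of these vectors. Cheung (2019) introduced the problem for communicating MDPs and identified its main obstacle. An optimal occupancy measure can have several recurrent classes, so the agent must keep moving between them, and these moves are costly.

Cheung's main theorem treats smooth $g$. It charges $LD\sqrt{\Gamma SA/T}$ for learning and at best $\sqrt{\beta LD/T}$ for balancing the outcomes. The paper asks whether this dependence on $\beta$ is tight.

We improve both charges with a new algorithm, Rotor-UCRL.

* **Learning.** To leading order, learning costs $\sigma_*\sqrt{SA/T}$, which depends only on the linearization of $g$ at the optimum. This implies the minimax rate $L\sqrt{DSA/T}$ for large $T$. It is much smaller when the linearized problem has a small span or variance.
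* **Balancing.** The dependence on $\beta$ in Cheung's bound is not tight. Up to factors in $S,A$ and logarithms, curvature costs $(\beta L^2D^2)^{1/3}T^{-2/3}$. We prove a matching lower bound.
* **Fast rates.** Under a growth condition, the $T^{-1/2}$ term disappears from the expected regret. For the smooth objectives in Cheung's applications, the expected regret is $\tilde O(T^{-2/3})$ on every communicating MDP.

**Related Literature.** Agrawal and Devanur (2014) introduced bandits with global concave rewards and solved them with optimistic concave programs. Berthet and Perchet (2017) obtained fast rates for smooth bandit objectives. Concave rewards have also been studied in finite-horizon MDPs (Brantley et al., 2020; Lin et al., 2026) and ergodic MDPs (Agarwal et al., 2022), where resets or mixing remove the obstacle above. Chen et al. (2022) and Yu et al. (2026) obtain $T^{-1/2}$ rates for the related problem of weakly communicating constrained MDPs. For smooth $g$ on general communicating MDPs, we know of no published bound better than Cheung's.

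For linear $g$, Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSA/T})$. Zhang and Ji (2019) and Boone and Zhang (2024) attained this rate with the bias span in place of $D$, and Zamir et al. (2026) proved variance-dependent bounds. Our leading term extends guarantees of this kind to nonlinear rewards.

We borrow several ideas:

* optimism and the doubling of counts, from Jaksch et al. (2010);
* optimistic shortest paths for collecting samples and estimating $D$, from Tarbouriech et al. (2021);
* the link between $\chi^2$ reweighting and variance bonuses, from Duchi and Namkoong (2019);
* entrywise perturbation of stationary distributions, from O'Cinneide (1993);
* control of visit frequencies through local transition counts, from rotor walks (Holroyd and Propp, 2010).

A Huber potential, which we use to count corrections to a trajectory, is used by Yu et al. (2026) to penalize constraint violation.

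**Organization of the Paper.** Section 2 defines the problem. Section 3 gives the lower bound, the algorithm and the main theorem, which is proved in Section 4. Section 5 derives the fast rates, Section 6 applies them, and Section 7 concludes. The appendices prove the supporting claims and lemmas.

**Notation.** The notation $O(\cdot)$ denotes an upper bound up to an absolute constant, and $\tilde O(\cdot)$ also hides logarithms. Inequalities, absolute values, positive parts, squares and reciprocals of vectors are entrywise. The $j$th basis vector is $\mathbf e_j$, and $\mathrm{sp}(f)=\max f-\min f$. For a set $\mathcal U$ of indices, $q(\mathcal U)=\sum_{j\in\mathcal U}q(j)$.

## 2 Problem Definition of MDPwGR

**Dynamics.** There is a set $\mathcal S$ of $S$ states, with finite action sets $\mathcal A_s$. The number of state-action pairs $z=(s,a)$ is $Z=SA$. Playing $z_t=(s_t,a_t)$ produces an outcome $V_t\in[0,1]^K$ and a successor $s_{t+1}$. Given the past, their joint law depends only on $z_t$. For a pair $z$, the mean outcome $v(z)$ and the successor distribution $p_z$ are unknown.

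**Objective.** The agent maximizes $g(\bar V_{1:T})$, where $\bar V_{1:T}=\frac1T\sum_{t\le T}V_t$ and $T$ is unknown. The function $g$ is known, concave and differentiable on $[0,1]^K$. For known $L,\beta>0$ it satisfies
$$\|\nabla g(w)\|_1\le L,\qquad \|\nabla g(w)-\nabla g(w')\|_1\le\beta\|w-w'\|_\infty .\tag{2.1}$$
Constants $L_0,\beta_0$ for another norm give $L=L_0R$ and $\beta=\beta_0R^2$, where $R=\max_{\|w\|_\infty\le1}\|w\|$. For $\ell_p$ norms, $R$ is the factor $\|\mathbf 1_K\|$ in Cheung's bounds.

**Reachability.** We make the same assumption as Cheung (2019).

**Assumption 2.1.** From every state, every other state can be reached in finite expected time by some stationary policy. We write $D$ for the largest of the minimal expected times, with $D=1$ if $S=1$.

**Offline Benchmark and Regret.** A distribution $x$ on pairs is *stationary* for a kernel $q$ if $\sum_ax(s,a)=\sum_zx(z)q_z(s)$ for all $s$. Let $\mathcal X$ be the set of distributions stationary for $p$, and put $v(x)=\sum_zx(z)v(z)$. Then
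$$g^*=\max_{x\in\mathcal X}g(v(x)),\qquad \mathrm{Reg}(T)=g^*-g(\bar V_{1:T}).$$
The set of maximizers is $\mathcal X^*$.

**The Linearized Problem.** Fix $x^*\in\mathcal X^*$, and set $w^*=v(x^*)$, $\theta=\nabla g(w^*)$ and $G=\|\theta\|_1\le L$. By first-order optimality, $x^*$ maximizes $\theta^\top v(x)$ over $\mathcal X$. Linear programming duality then gives $h\in\mathbb R^{\mathcal S}$ with
$$\Delta(z):=\theta^\top(w^*-v(z))+h(s)-p_z^\top h\ \ge0\qquad\text{for all }z=(s,a).$$
Fix any such $h$, for example an optimal bias function for the reward $\theta^\top v$. Define
$$H=\mathrm{sp}(h),\qquad \sigma^2(z)=\mathrm{Var}\big(\theta^\top V_t+h(s_{t+1})\mid z_t=z\big),\qquad \sigma_*^2=\max_{x\in\mathcal X}\sum_zx(z)\sigma^2(z).$$

**Claim 2.2.** We have $H\le GD$ and $\sigma_*^2\le G^2/2+4GH\le5L^2D$.

The proof is in Appendix A.1. In particular, $\theta^\top V+h(s')$ ranges over an interval of length at most $2LD$. Also $\sigma(z)\le LD$ and $\Delta(z)\le2LD$.

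The nonlinear part of the regret is measured by
$$B(w)=g^*+\theta^\top(w-w^*)-g(w).$$
This function is nonnegative, convex, $2L$-Lipschitz and $\beta$-smooth. For $x\in\mathcal X$, stationarity gives
$$g^*-g(v(x))=\Delta^\top x+B(v(x)).\tag{2.2}$$

## 3 Challenges of MDPwGR, and Algorithm Rotor-UCRL

**Challenges.** Consider an instance $\mathcal M_{\rm two}$ with states $1,2$ and $K=2$. At state $s$, the action *stay* yields $\mathbf e_s$ and keeps the state. The action *move* yields $\mathbf 0$ and switches the state with probability $1/D$. The reward is
$$g(w)=\tfrac L4(w_1+w_2)-\phi(w_1-w_2),\qquad \phi(u)=\max_{|\lambda|\le L/4}\big(\lambda u-2\lambda^2/\beta\big).$$
This instance satisfies (2.1) and has diameter $D$. We have $\theta=(L/4,L/4)$, and $h=0$ gives $\sigma_*=0$.

**Claim 3.1.** Fix $L,\beta>0$ and $D\ge1$. For all sufficiently large $T$, every policy on $\mathcal M_{\rm two}$, even one that knows the instance, satisfies
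$$\max_{T\le t\le2T}\mathbb E[\mathrm{Reg}(t)]\ \ge\ 2^{-11}(\beta L^2D^2)^{1/3}\,T^{-2/3}.$$

The proof is in Appendix A.2. To match this bound, the agent can afford about $T^{1/3}$ deliberate relocations. Yet transition noise and model error each displace her transition counts by about $\sqrt T$, so she cannot correct every displacement. We allow each transition count a relative error $\eta\approx T^{-1/3}$, and show that $\tilde O(1/\eta)$ relocations enforce this tolerance, with no mixing assumption.

A second difficulty is statistical. The usual confidence regions, which contain the whole vector $p_z$, cost an extra factor $\sqrt\Gamma$. We use smaller regions that need not contain $p_z$. They are optimistic in the direction $(\theta,h)$ and reach within relative error $\eta$ of $p_z$. Smoothness makes the remaining error of order $\eta^2$.

**Algorithm.** Given $\delta\in(0,1)$, let $\iota_T=\log(32KS^2AT^3/\delta)$. Rotor-UCRL makes consecutive *runs* of lengths $\tau=1,2,4,\dots$. Each run discards earlier data, sets $\iota=\iota_\tau$, and executes Algorithm 1 until $\tau$ steps have elapsed.

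> **Algorithm 1: one run of Rotor-UCRL**
>
> 1. Calibrate, and set $\eta,k$ by (3.1).
> 2. For episodes $m=1,2,\dots$:
>    * Solve the planning problem (3.2), and compute the quotas $y$ and targets $q$ in (3.3).
>    * Set $\nu=0$. At each pair $z$, start a new editor with target $q_z$.
>    * While $\nu(z)<y(z)$ for some $z$:
>      * (*Planned step.*) At the current state $s$, play an action $a$ minimizing $\nu(s,a)/y(s,a)$, and add 1 to $\nu(s,a)$.
>      * Give the observed successor to the editor of $(s,a)$. If it outputs a different state, make a trip to that state.

**Trips.** Let $\hat p_{z,i}$ be the empirical distribution of the first $i$ successors observed at $z$. Let $\mathcal C_z$ be the set of distributions $q$ with $\|q-\hat p_{z,i}\|_1\le3\sqrt{S\iota/i}$ for every $i$ observed so far. For a destination $j$, let $U_j$ be the least nonnegative solution of
$$U_j(j)=0,\qquad U_j(s)=1+\min_{a\in\mathcal A_s}\ \min_{q\in\mathcal C_{(s,a)}}q^\top U_j\quad(s\ne j).$$
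A *trip* to $j$ plays a minimizing action, recomputed at each step, until $j$ is reached. If some $\mathcal C_z$ is empty or some $U_j$ is infinite, the agent acts arbitrarily for the rest of the run.

**Calibration.** In each round $i=1,2,\dots$, and for each pair $(s,a)$, the agent makes a trip to $s$ and plays $a$. She stops after the first round with $i\ge36S\iota\tilde D^2$, where $\tilde D=\max\{1,\max_{s,j}U_j(s)\}$. She then sets
$$\hat D=2\tilde D,\qquad \eta=\min\Big\{\frac1{8S},\Big(\frac{L\hat DZ^2}{\beta S\tau}\Big)^{1/3}\Big\},\qquad k=\frac{SZ\iota}\eta.\tag{3.1}$$

**Planning.** At the start of episode $m$, pair $z$ has $N(z)=N_m(z)$ samples $(V^i,s^i)$. Let $\Omega_N$ be the set of probability vectors $\omega\in\mathbb R^N$ with $\sum_i(N\omega_i-1)^2\le2\iota$. Put
$$\bar v_z(\omega)=\sum_i\omega_iV^i,\qquad \bar p_z(\omega)=\sum_i\omega_i\mathbf e_{s^i},\qquad \gamma(z)=\frac{20S\iota}{\eta N(z)},\qquad b(z)=2L\hat D\gamma(z)+\frac{9\beta\iota}{N(z)}.$$
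A *plan* consists of weights $\omega_z\in\Omega_{N(z)}$, a kernel $\tilde p$ with $\|\tilde p_z-\bar p_z(\omega_z)\|_1\le2\gamma(z)$ for all $z$, and a distribution $x$ stationary for $\tilde p$. The agent chooses a plan that maximizes
$$g(\tilde w)+b^\top x,\qquad\text{where }\tilde w=\sum_zx(z)\bar v_z(\omega_z).\tag{3.2}$$
In the variables $x(z)$, $x(z)\omega_z$ and $x(z)\tilde p_z$, this is a concave maximization with linear and second-order cone constraints and $O(\tau+SZ)$ variables. We assume it is solved exactly, and write $x_m,\tilde w_m$ for the solution.

Let $u(s,a)=1/(S|\mathcal A_s|)$. The nominal length, quotas and targets of the episode are
$$n_m=\Big(\sum_z\frac{x_m(z)}{N_m(z)}\Big)^{-1},\qquad y=n_mx_m+ku,\qquad q_z=\frac{n_mx_m(z)\tilde p_z+ku(z)\mathbf 1/S}{y(z)}.\tag{3.3}$$
These numbers need not be integers.

**Editors.** An editor with target $q$ keeps a discrepancy vector, starting from $d_0=\mathbf 0\in\mathbb R^{\mathcal S}$. At its $i$th call it computes
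$$c_i(j)=1+\eta i\,q(j),\qquad \lambda_i(j)=\mathrm{clip}_{[-1,1]}\big(d_{i-1}(j)/c_i(j)\big),\qquad j_i\in\arg\min_j\lambda_i(j).$$
On input $Y_i$, it *intervenes* if $\lambda_i(j_i)=-1$ or $\lambda_i(Y_i)=1$, and then outputs $Y_i'=j_i$. Otherwise it outputs $Y'_i=Y_i$. In both cases it sets $d_i=d_{i-1}+\mathbf e_{Y_i'}-q$.

**Main Results.** Define
$$\mathrm{Low}(T)=\iota_T^2\,\frac{(S^2A)^{4/3}(\beta L^2D^2)^{1/3}}{T^{2/3}}+\iota_T^5\,\frac{LD^3S^2A+LDS^4A^2+\beta SA}{T}.$$

**Theorem 3.2.** Suppose that (2.1) and Assumption 2.1 hold. With probability at least $1-\delta$, Rotor-UCRL satisfies, for all $T\ge1$ simultaneously,
$$\mathrm{Reg}(T)=O\Big(\sigma_*\sqrt{SA\,\iota_T/T}+\mathrm{Low}(T)\Big).$$
The same bound holds for $\mathbb E[\mathrm{Reg}(T)]$.

The algorithm knows none of $D,H,G,\sigma_*$. By Claim 2.2, the leading term is $\tilde O(\sqrt{G(G+H)SA/T})$, which involves neither $D$, $\Gamma$ nor $\beta$. Its worst case, $\tilde O(L\sqrt{DSA/T})$, matches the lower bound of Jaksch et al. (2010). Claim 3.1 shows that the $T^{-2/3}$ term has the right dependence on $\beta,L,D,T$.

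By the AM–GM inequality, the $T^{-2/3}$ term is at most $\iota_T^2\big(\sqrt{\beta LD/T}+LD(S^2A)^4/T\big)$. So, apart from logarithms and terms of order $1/T$, Theorem 3.2 is never worse than Cheung's bound under any choice of gradient threshold.

## 4 Analysis of Rotor-UCRL

We analyze one run and count time from its start. Call a distribution $q$ *$\gamma$-close* to a distribution $p$ if
$$|(q-p)^\top\lambda|\le\tfrac\eta8\,p^\top\lambda^2+\gamma\qquad\text{for all }\lambda\in[-1,1]^{\mathcal S}.$$
For a pair with $N$ samples, define
$$\mathrm{rad}(z)=\sigma(z)\sqrt{\iota/N},\qquad e_z(\omega)=\theta^\top(\bar v_z(\omega)-v(z))+(\bar p_z(\omega)-p_z)^\top h.$$

The proofs use tail bounds that each fail with probability at most $e^{-\iota}$. There are $4Z\tau(K+S+1)$ of them in Lemma 4.1, one in Lemma 4.2, two in Lemma 4.3, and one for each of the at most $Z\tau$ editors. Let $\mathcal E$ be the event that all of them hold. Then
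$$\Pr[\mathcal E^c]\le16KSZ\tau e^{-\iota}=\delta/(2\tau^2).$$

**Lemma 4.1.** On $\mathcal E$, the following hold for every $z$, every $N\le\tau$ and every $\omega\in\Omega_N$, with $\gamma=20S\iota/(\eta N)$.

1. $\|\hat p_{z,N}-p_z\|_1\le3\sqrt{S\iota/N}$ and $\|\bar v_z(\omega)-v(z)\|_\infty\le3\sqrt{\iota/N}$.
2. $\bar p_z(\omega)$ is $\gamma$-close to $p_z$. Hence, in every plan, $\tilde p_z$ is $3\gamma$-close to $p_z$.
3. $|e_z(\omega)|\le3\,\mathrm{rad}(z)+LD\gamma$. Moreover, some $\omega_z^+\in\Omega_N$ has $e_z(\omega_z^+)\ge-LD\gamma$.

**Lemma 4.2.** On $\mathcal E$, for every $r$, the first $r$ trips take $O(Dr+D^2SZ\iota^2)$ steps in total. Calibration uses $O(D^2SZ\iota)$ trips and plays. If it finishes, then $D\le\hat D\le2D$ and every pair has at least $9D^2S\iota$ samples.

Let $X_t=\theta^\top(V_t-v(z_t))+h(s_{t+1})-p_{z_t}^\top h$, and let $\Xi_n$ be the sum of $X_t$ over the planned steps $t\le n$. Whether a step is planned is decided before its outcome is seen, so $\Xi$ is a martingale.

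**Lemma 4.3.** On $\mathcal E$, for all $n$ with $2D\iota\le n\le\tau$, we have $\sum_{t\le n}\sigma^2(z_t)\le4\sigma_*^2n$ and $-\Xi_n\le3\sigma_*\sqrt{\tau\iota}+2LD\iota$.

**Lemma 4.4.** Let $w,w'\in[0,1]^K$. If $B(w)=0$, then $\nabla B(w)=0$. If $\|w'-w\|_\infty\le a+a'$ with $a,a'\ge0$, then
$$B(w')\le2B(w)+\beta\iota^2a^2+2La'+\beta/\tau.$$

These four lemmas are proved in Appendix B. The next two propositions are the core of the argument. The first says that each plan is carried out accurately at every moment.

**Proposition 4.5.** At any moment of an episode, there is $\kappa\in[0,1]$ with
$$\kappa y\le\nu\le(\kappa+20S\eta)y\le4y.$$
On $\mathcal E$, each episode has $O(k)$ interventions.

The second bounds the suboptimality of a plan. Put
$$\mathrm{gap}_m=\Delta^\top x_m+B(\tilde w_m),\qquad \Psi_m=LDk+\beta\iota^2(S^2\eta^2n_m+\iota).$$

**Proposition 4.6.** On $\mathcal E$, for every episode $m$ and every $x^\circ\in\mathcal X^*$,
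$$n_m\,\mathrm{gap}_m\le3n_m\sum_z\big[(x_m(z)-x^\circ(z))^++4S\eta\,x_m(z)\big]\mathrm{rad}_m(z)+O(\Psi_m).$$

**Proof of Theorem 3.2.** Work on $\mathcal E$ and fix $n\le\tau$. Suppose the first $n$ steps meet $M$ episodes and include $n_0$ steps that are not planned steps. Write
$$\mathsf R_n=n\big(g^*-g(\bar V_{1:n})\big)=\sum_{t\le n}\theta^\top(w^*-V_t)+nB(\bar V_{1:n}),$$
$$\Lambda=\iota^2(\beta L^2D^2S^4Z^4\tau)^{1/3}+\iota^4(LD^3SZ+LDS^2Z^2+\beta Z).$$
If $M=0$, then $\Xi_n=0$ and $\mathsf R_n\le Ln=O(\Lambda)$ by Lemma 4.2. So assume $M\ge1$. Then $n\ge9D^2\iota$, and Lemma 4.3 applies.

*Step 1: counting.* By (3.3), $n_mx_m\le N_m$ and $n_m\le n$. A completed episode has $N_{m+1}\ge N_m+n_mx_m$. It therefore multiplies $\prod_zN(z)$ by at least $1+\sum_zn_mx_m(z)/N_m(z)=2$. Hence
$$M\le1+Z\log_2\tau\le2Z\iota,\qquad \sum_{m\le M}n_m\le2n.$$
For $0\le a\le N$ we have $a/\sqrt N\le3(\sqrt{N+a}-\sqrt N)$. Telescoping, and bounding the last term separately, gives
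$$\sum_{m\le m'}\frac{n_mx_m(z)}{\sqrt{N_m(z)}}\le4\sqrt{N_{m'}(z)}\qquad(m'\le M).\tag{4.1}$$
The choice (3.1) and $D\le\hat D\le2D$ give
$$\sum_m\Psi_m=O\big(\iota^2LDSZ^2/\eta+\iota^2\beta S^2\eta^2\tau+\beta Z\iota^4\big)=O(\Lambda).$$
Lemma 4.2 and Proposition 4.5 give $n_0=O(D^3SZ\iota^2+DMk)$. Thus $Ln_0$ and $LDMk$ are also $O(\Lambda)$.

*Step 2: the linear part.* Each step that is not planned contributes at most $L$. For a planned step,
$$\theta^\top(w^*-V_t)=\Delta(z_t)+h(s_{t+1})-h(s_t)-X_t.$$
The planned steps form $O(Mk)$ intervals of consecutive times. On each interval, the differences of $h$ sum to at most $H\le LD$. Since $\nu\le4y$ and $0\le\Delta\le2LD$, the terms $\Delta(z_t)$ of episode $m$ sum to at most $4n_m\Delta^\top x_m+8LDk$. Therefore
$$\sum_{t\le n}\theta^\top(w^*-V_t)\le-\Xi_n+4\sum_mn_m\Delta^\top x_m+O(\Lambda).$$

*Step 3: the nonlinear part.* Take $\kappa_m$ from Proposition 4.5 at the end of episode $m$, or at time $n$ if $m=M$. The vector of all visit counts dominates $\sum_m\kappa_mn_mx_m$, and the excess has mass
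$$n'=n-\sum_m\kappa_mn_m\le n_0+\sum_m(20S\eta n_m+4k)\le n_0+4Mk+40S\eta n.$$
Let $\bar w=\big(n'w^*+\sum_m\kappa_mn_m\tilde w_m\big)/n$. By convexity, $nB(\bar w)\le\sum_mn_mB(\tilde w_m)$. Lemma 4.1 and Jensen's inequality give
$$\|v(x_m)-\tilde w_m\|_\infty\le3\sqrt{\iota/n_m}.\tag{4.2}$$
With uniform weights, the same lemma gives $\|\sum_{t\le n}(V_t-v(z_t))\|_\infty\le3\sqrt{Zn\iota}$. Hence
$$n\|\bar V_{1:n}-\bar w\|_\infty\le3\sqrt{Zn\iota}+3\sum_m\sqrt{\iota n_m}+n'\le\big(9\iota\sqrt{Zn}+40S\eta n\big)+\big(n_0+4Mk\big).$$
Apply Lemma 4.4, taking the two brackets as $na$ and $na'$. This gives $nB(\bar V_{1:n})\le2\sum_mn_mB(\tilde w_m)+O(\Lambda)$. Together with Step 2,
$$\mathsf R_n+\Xi_n\le4\sum_mn_m\,\mathrm{gap}_m+O(\Lambda).\tag{4.3}$$

*Step 4: summing the gaps.* By (4.1), the Cauchy–Schwarz inequality and Lemma 4.3,
$$\sum_m\sum_zn_mx_m(z)\,\mathrm{rad}_m(z)\le4\sqrt\iota\sum_z\sigma(z)\sqrt{N_M(z)}\le8\sigma_*\sqrt{Z\tau\iota}.\tag{4.4}$$
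The bracket in Proposition 4.6 is at most $\frac32x_m(z)$. So (4.3), (4.4) and Lemma 4.3 yield $\mathsf R_n=O(\sigma_*\sqrt{Z\tau\iota}+\Lambda)$.

*Step 5: summing the runs.* By concavity, $T\,\mathrm{Reg}(T)$ is at most the sum of the quantities $\mathsf R_n$ over the runs that meet $[1,T]$. There are $O(\iota_T)$ such runs, each has $\tau\le T$, and positive powers of $\tau$ sum geometrically. The failure probabilities $\delta/(2\tau^2)$ sum to less than $\delta$. This proves the high-probability bound.

In expectation, the event $\mathcal E^c$ adds at most $L\tau\Pr[\mathcal E^c]\le L$ per run. ∎

### 4.1 Proof of Proposition 4.5

We first study a single editor whose inputs have conditional law $p$ given the past.

**Lemma 4.7.** (a) For every $i$ and every $\mathcal U\subseteq\mathcal S$, we have $|d_i(\mathcal U)|\le\eta i\,q(\mathcal U)+2S$.

(b) If $q$ is $\gamma$-close to $p$, then with probability at least $1-e^{-\iota}$, for all $n\le\tau$, the first $n$ calls include at most $8\gamma n+37S\iota/\eta$ interventions.

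*Proof.* (a) The entries of $d_{i-1}$ sum to zero, so $\lambda_i(j_i)\le0$. Thus the output always has $\lambda_i(Y_i')<1$. By induction,
$$d_i(j)\le c_i(j)+1=2+\eta i\,q(j),\tag{4.5}$$
which gives the upper bound.

For the lower bound, let $f_i=-d_i-\eta iq$, so that $f_i=f_{i-1}+(1-\eta)q-\mathbf e_{Y_i'}$. Call the $i$th call *forced* if $\lambda_i(j_i)=-1$. At a forced call, $f_{i-1}(j_i)\ge1$, so $\|f_i^+\|_1\le\|f_{i-1}^+\|_1$. At an unforced call, $-d_{i-1}<c_i$, so $f_i\le\mathbf 1+q$. Hence $\|f_i^+\|_1\le S+1\le2S$ for all $i$.

(b) Use the nonnegative potential
$$\Phi_i(d)=\max_{\lambda\in[-1,1]^{\mathcal S}}\big(\lambda^\top d-\tfrac12c_i^\top\lambda^2\big).$$
At $d=d_{i-1}$, both the maximizer and the gradient equal $\lambda_i$. The $j$th partial derivative is $1/c_i(j)$-Lipschitz. Since $c_i=c_{i-1}+\eta q$,
$$\Phi_i(d_{i-1})\le\Phi_{i-1}(d_{i-1})-\tfrac\eta2q^\top\lambda_i^2 .$$
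Put $\xi_i=\lambda_i+1/(2c_i)$. Using $(\mathbf e_j-q)^2\le\mathbf e_j+q$ and $q^\top(1/c_i)\le S/(\eta i)$, we obtain
$$\Phi_i(d_i)-\Phi_{i-1}(d_{i-1})\le\xi_i(Y_i')-q^\top\lambda_i-\frac\eta2q^\top\lambda_i^2+\frac S{2\eta i}.\tag{4.6}$$

*Forced calls.* By (4.5), $c_i(j)\lambda_i(j)\ge d_{i-1}(j)-1$. Summing over $j$ gives $\eta i\,q^\top\lambda_i\ge-2S$. Also $\xi_i(Y_i')\le-\frac12$. So the right side of (4.6) is at most $-\frac12+\frac{5S}{2\eta i}$.

*Unforced calls.* Let $I_i$ indicate an intervention. If $I_i=1$, then $\xi_i(Y_i)\ge1$ and $\xi_i(Y_i')\le\frac12$. So in all cases $\xi_i(Y_i')\le\xi_i(Y_i)-I_i/2$.

Both $\xi_i$ and the property of being forced are determined before $Y_i$ is drawn. We use $e^t\le1+t+t^2$ for $t\le1$, and Ville's maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-\iota}$, for all $n$,
$$\sum_{i\le n\text{ unforced}}\xi_i(Y_i)\le\sum_{i\le n\text{ unforced}}\Big(p^\top\xi_i+\frac\eta{16}p^\top\xi_i^2\Big)+\frac{16\iota}\eta.$$
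Closeness implies $p^\top f\le2(q^\top f+\gamma)$ for $f\in[0,1]^{\mathcal S}$. Since $\xi_i^2\le2\lambda_i^2+1/(2c_i)$,
$$\begin{aligned}p^\top\xi_i+\tfrac\eta{16}p^\top\xi_i^2&\le p^\top\lambda_i+\tfrac\eta8p^\top\lambda_i^2+p^\top(1/c_i)\\&\le q^\top\lambda_i+\gamma+\tfrac\eta4p^\top\lambda_i^2+p^\top(1/c_i)\\&\le q^\top\lambda_i+\tfrac\eta2q^\top\lambda_i^2+4\gamma+\tfrac{2S}{\eta i}.\end{aligned}$$

Now sum (4.6) over all calls, using $\sum_{i\le n}1/i\le\iota$. We get
$$0\le\Phi_n(d_n)\le-\frac12\sum_{i\le n}I_i+4\gamma n+\frac{5S\iota}{2\eta}+\frac{16\iota}\eta,$$
which proves (b). ∎

**Demonstrating the bounds on $\nu$.** Let $\ell(s)=\min_a\nu(s,a)/y(s,a)$. An action is played only when it attains this minimum, so
$$\ell(s)y(s,a)\le\nu(s,a)\le\ell(s)y(s,a)+1.$$
Order the states so that $\ell_1\ge\dots\ge\ell_S$. For $i<S$, let $\mathcal U$ consist of the first $i$ states.

By (3.3), the flow $y(z)q_z(j)$ is balanced at each state. So it carries the same amount $F_i$ into and out of $\mathcal U$. Its uniform part ensures that $F_i\ge k\,i(S-i)/S^2$.

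Within an episode, each planned step after the first takes place at the preceding editor output. These states form a walk, which leaves $\mathcal U$ at most once more than it enters. By Lemma 4.7(a),
$$(1-\eta)\ell_iF_i\le(1+\eta)\ell_{i+1}F_i+(2S+2)Z+1.$$
For $S\ge2$, the additive term is at most $4SZ$. Also
$$\sum_{i<S}\frac{4SZ}{F_i}\le\frac{8S^2Z\iota}k=8S\eta.$$
Since $\eta\le1/(8S)$, we have
$$\Big(\frac{1+\eta}{1-\eta}\Big)^S\le1+4S\eta.\tag{4.7}$$
Iterating over $i$ gives $\ell_1\le(1+4S\eta)(\ell_S+8S\eta)$. This is trivial if $S=1$.

Every quota is at least $k/(SZ)\ge1/\eta$. So $\nu/y\le\ell_1+\eta$, and the stopping rule gives $\ell_S\le1+\eta$. The stated bounds follow with $\kappa=\min\{\ell_S,1\}$.

**Counting the interventions.** Every distribution is $2$-close to $p_z$, and closeness constants average under mixtures. By Lemma 4.1, $q_z$ is therefore $\gamma'(z)$-close to $p_z$, where
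$$y(z)\gamma'(z)=3n_mx_m(z)\gamma(z)+2ku(z).$$
The definition of $n_m$ gives
$$n_m\gamma^\top x_m=20S\iota/\eta\le20k.\tag{4.8}$$
By Lemma 4.7(b) and $\nu\le4y$, there are at most $32\,y^\top\gamma'+37SZ\iota/\eta=O(k)$ interventions. ∎

### 4.2 Proof of Proposition 4.6

We compare the chosen plan with one built from $x^\circ$. The construction uses the following lemma, proved in Appendix B.5.

**Lemma 4.8.** (a) Let $q$ be $\gamma$-close to $p$. There is a distribution $p'$ with $|p'-p|\le\eta p$ and $\|p'-q\|_1\le2\gamma$. There is also a distribution $q'$ with $|q'-q|\le\eta q$ and $\|q'-p\|_1\le4\gamma$.

(b) Let $x$ be stationary for a kernel $q$, and let $q'$ be a kernel with $|q'-q|\le\eta q$. Then some $x'$ stationary for $q'$ satisfies $|x'-x|\le4S\eta\,x$.

For any plan, stationarity gives $\sum_zx(z)(\tilde p_z^\top h-h(s))=0$. Hence
$$\theta^\top(\tilde w-w^*)=\sum_zx(z)\Big[-\Delta(z)+e_z(\omega_z)+(\tilde p_z-\bar p_z(\omega_z))^\top h\Big].$$
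The last term in the bracket is at most $H\gamma(z)$ in absolute value. So every plan satisfies
$$\Big|g(\tilde w)-g^*+\Delta^\top x+B(\tilde w)-\sum_zx(z)e_z(\omega_z)\Big|\le LD\,\gamma^\top x.\tag{4.9}$$

Now let $(\omega,\tilde p,x)$ be the chosen plan. Define
$$\chi(z)=\frac{\min\{x(z),x^\circ(z)\}}{x^\circ(z)},\qquad \omega_z'=\chi(z)\omega_z+(1-\chi(z))\omega_z^+,$$
with $0/0=0$. The set $\Omega_{N(z)}$ is convex and $e_z$ is affine. So $\omega'_z\in\Omega_{N(z)}$, and
$$e_z(\omega'_z)\ge\chi(z)e_z(\omega_z)-LD\gamma(z).$$

Lemmas 4.1 and 4.8(a) give a kernel $p'$ with $|p'-p|\le\eta p$ and $\|p'_z-\bar p_z(\omega_z')\|_1\le2\gamma(z)$. Lemma 4.8(b) gives $x'$ stationary for $p'$ with $|x'-x^\circ|\le4S\eta x^\circ$. Thus $(\omega',p',x')$ is a plan. Let $w'$ be its outcome vector.

By (2.2), $\Delta^\top x^\circ=B(v(x^\circ))=0$. So $\Delta^\top x'=0$, and $\nabla B(v(x^\circ))=0$ by Lemma 4.4. Smoothness and Jensen's inequality now give
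$$B(w')\le\frac\beta2\Big(4S\eta+3\sum_zx'(z)\sqrt{\iota/N(z)}\Big)^2\le16\beta S^2\eta^2+9\beta\iota\sum_z\frac{x'(z)}{N(z)}.$$
Apply (4.9) to both plans, using $\hat D\ge D$ and the definition of $b$:
$$\begin{aligned}g(w')+b^\top x'&\ge g^*+\sum_z\chi(z)x'(z)e_z(\omega_z)-16\beta S^2\eta^2,\\ g(\tilde w)+b^\top x&\le g^*-\mathrm{gap}_m+\sum_zx(z)e_z(\omega_z)+(b+LD\gamma)^\top x.\end{aligned}$$
The chosen plan has the larger objective, so
$$\mathrm{gap}_m\le\sum_z\big(x(z)-\chi(z)x'(z)\big)e_z(\omega_z)+(b+LD\gamma)^\top x+16\beta S^2\eta^2.$$

Finally, $|x-\chi x'|\le(x-x^\circ)^++4S\eta x\le\frac32x$, and $|e_z(\omega_z)|\le3\,\mathrm{rad}(z)+LD\gamma(z)$. Multiply by $n_m$. By (4.8) and (3.3), the terms not involving $\mathrm{rad}$ total $O(LDk+\beta\iota+\beta S^2\eta^2n_m)=O(\Psi_m)$. ∎

## 5 Extensions to Fast Rates

For $\alpha\ge2$ and $\mu>0$, say that an instance has *$(\alpha,\mu)$-growth* if
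$$g^*-g(v(x))\ge\mu\min_{x^\circ\in\mathcal X^*}\|x-x^\circ\|_1^\alpha\qquad\text{for all }x\in\mathcal X.$$
The optimum may be non-unique, lie on the boundary, or have several recurrent classes. Let $\Sigma=\sum_z\sigma^2(z)$. The algorithm is unchanged and does not know $\alpha$ or $\mu$.

**Theorem 5.1.** Under the assumptions of Theorem 3.2 and $(\alpha,\mu)$-growth, for all $T$,
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\mu^{-\frac1{2\alpha-1}}\Big(\frac{\iota_T\Sigma}T\Big)^{\frac\alpha{2\alpha-1}}+\mathrm{Low}(T)+\frac{\iota_T^2\sigma_*^2SA}{\beta T}\Big).$$
For $\alpha=2$, the rate is $\tilde O(T^{-2/3})$.

*Proof.* Work on $\mathcal E$, fix an episode $m$, and write $x=x_m$.

*Step 1: converting the plan to a point of $\mathcal X$.* By Lemmas 4.1 and 4.8(a), there is a kernel $q'$ with $|q'-\tilde p|\le\eta\tilde p$ and $\|q'_z-p_z\|_1\le12\gamma(z)$. By Lemma 4.8(b), some $x'$ stationary for $q'$ has $|x'-x|\le4S\eta x$.

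Under $p$, the inflow minus the outflow of $x'$ is $r=\sum_zx'(z)(p_z-q'_z)$. Its positive and negative parts have the same mass $\epsilon\le9\gamma^\top x$. By (4.8), $n_m\epsilon=O(k)$.

Couple $r^+$ with $r^-$. For each coupled pair of states $(s,j)$, take the expected visit counts of a fastest policy from $s$ to $j$. These counts have mass at most $D$, and their outflow minus inflow is $\mathbf e_s-\mathbf e_j$. Summing against the coupling gives $f\ge0$ with $\|f\|_1\le D\epsilon$ and
$$\bar x=\frac{x'+f}{1+\|f\|_1}\in\mathcal X.$$
The definition of $\Delta$ gives $\Delta^\top f\le L\|f\|_1+h^\top r\le2LD\epsilon$. Also, using (4.2),
$$x-\bar x\le(4S\eta+D\epsilon)x,\qquad \|v(\bar x)-\tilde w_m\|_\infty\le\big(4S\eta+3\sqrt{\iota/n_m}\big)+2D\epsilon.$$
Let $x^\circ\in\mathcal X^*$ be nearest to $\bar x$, at $\ell_1$ distance $d$. Growth, (2.2) and Lemma 4.4 give
$$\mu d^\alpha\le\Delta^\top\bar x+B(v(\bar x))\le2\,\mathrm{gap}_m+O(\Psi_m/n_m).\tag{5.1}$$

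*Step 2: bounding the gap by itself.* Fix a threshold $\rho>0$ and apply Proposition 4.6 with this $x^\circ$. Where $\mathrm{rad}_m(z)>\rho$, bound the bracket by $\frac32x(z)$. Elsewhere, bound it by $|\bar x(z)-x^\circ(z)|+(8S\eta+D\epsilon)x(z)$. Lemma 4.2 and $\sigma\le LD$ give $\mathrm{rad}_m\le L$. Hence
$$\mathrm{gap}_m\le3\rho d+5\sum_{z:\,\mathrm{rad}_m(z)>\rho}x(z)\,\mathrm{rad}_m(z)+24S\eta\,x^\top\mathrm{rad}_m+O(\Psi_m/n_m).$$
Considering whether $d^{\alpha-1}\ge12\rho/\mu$ shows that
$$3\rho d\le\mu d^\alpha/4+36(\rho^\alpha/\mu)^{1/(\alpha-1)}.$$
By (5.1), the term $\mu d^\alpha/4$ is at most $\mathrm{gap}_m/2+O(\Psi_m/n_m)$, so it can be absorbed on the left.

*Step 3: summing.* Multiply by $n_m$ and sum over episodes. The condition $\mathrm{rad}_m(z)>\rho$ means $N_m(z)<\sigma^2(z)\iota/\rho^2$. By (4.1), these terms total $O(\iota\Sigma/\rho)$. By (4.4), the terms $24S\eta\,n_mx_m^\top\mathrm{rad}_m$ total
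$$O\big(S\eta\,\sigma_*\sqrt{Z\tau\iota}\big)=O\big(\beta S^2\eta^2\tau+\sigma_*^2Z\iota/\beta\big).$$
So (4.3) gives
$$\mathsf R_n+\Xi_n=O\Big(\frac{\iota\Sigma}\rho+\tau\Big(\frac{\rho^\alpha}\mu\Big)^{\frac1{\alpha-1}}+\Lambda+\frac{\sigma_*^2Z\iota}\beta\Big).$$
Choose $\rho=\mu^{1/(2\alpha-1)}(\iota\Sigma/\tau)^{(\alpha-1)/(2\alpha-1)}$, or let $\rho\to0$ if $\Sigma=0$.

Off $\mathcal E$, we have $\mathsf R_n+\Xi_n\le3LD\tau$, which adds $O(LD)$ in expectation. For a given $T$, the value of $n$ in each run is deterministic, so $\mathbb E[\Xi_n]=0$. Summing over runs as in Theorem 3.2 completes the proof. ∎

The instance $\mathcal M_{\rm two}$ has growth with $\alpha=2$ (Appendix A.2). By Claim 3.1, the exponent $2/3$ cannot be improved even on this one known instance. Over the growth class, the exponent is optimal for every $\alpha$.

**Claim 5.2.** Let $\alpha\ge2$. There is $c_\alpha>0$ such that, for every $T$ and every algorithm, $\mathbb E[\mathrm{Reg}(T)]\ge c_\alpha T^{-\alpha/(2\alpha-1)}$ on some instance with one state, two actions, $L=2$, $\beta=\alpha-1$ and $(\alpha,2^{-\alpha}/\alpha)$-growth.

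The proof is in Appendix A.3.

## 6 Applications of MDPwGR

We return to the smooth objectives in Cheung (2019). To verify growth, we use the theorem of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The resulting $\mu$ depends on the instance.

### 6.1 Multi-objective optimization

For a target $\zeta\in[0,1]^K$, let $g(w)=1-\|(\zeta-w)^+\|_2^2/K$, so that $L=\beta=2$. Cheung's bound here is $\tilde O(D\sqrt{\Gamma SA/T})$.

We have $G\le2\sqrt{1-g^*}$, so our leading term shrinks as the target becomes attainable. If it is attainable, then $\sigma_*=0$, and the regret is $\tilde O(T^{-2/3})$ with high probability.

The expected regret is $\tilde O(T^{-2/3})$ for every target. To see this, let $r(x)=(\zeta-v(x))^+$. Let $r^*\ge0$ be the point of least Euclidean norm in the convex set $\{r:r\ge\zeta-v(x)\text{ for some }x\in\mathcal X\}$. Then
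$$g^*-g(v(x))\ge\|r(x)-r^*\|_2^2/K,\qquad \mathcal X^*=\{x\in\mathcal X:\zeta-v(x)\le r^*\}.$$
Hoffman's theorem gives growth with $\alpha=2$, and Theorem 5.1 applies.

### 6.2 Maximum entropy exploration

If $g$ is strongly concave, then $\mathcal X^*=\{x\in\mathcal X:v(x)=w^*\}$ and $B(w)\ge c\|w-w^*\|_2^2$ for some $c>0$. By (2.2) and Hoffman's theorem, growth again holds with $\alpha=2$.

This covers the smoothed entropy $-\sum_sw_s\log(w_s+\epsilon)$ for any fixed $\epsilon>0$, since each summand has second derivative at most $-1/(1+\epsilon)$. Its expected regret improves from $\tilde O(T^{-1/2})$ to $\tilde O(T^{-2/3})$.

## 7 Some Concluding Thoughts

For smooth rewards, the $T^{-1/2}$ part of the regret comes entirely from one scalar problem. The need to alternate among recurrent classes appears only at order $T^{-2/3}$.

**The role of smoothness.** Theorem 3.2 fails for nonsmooth $g$ if the gradient is simply replaced by a supergradient. Take two states, one action, and switching probability $1/D$ with $D\ge2$. Let the outcome indicate the first state, and let $g(w)=-|w-1/2|$. Zero is a supergradient at the optimum, yet the central limit theorem gives $\sqrt T\,\mathbb E[\mathrm{Reg}(T)]\to\sqrt{(D-1)/(2\pi)}$.

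**Lower-order terms.** We do not claim that the powers of $S$ and $A$ in $\mathrm{Low}(T)$ are optimal. Our $1/T$ term is larger than Cheung's, so the improvement begins only after a polynomial initial period. For linear $g$, Zamir et al. (2026) have smaller lower-order terms and also cover weakly communicating MDPs.

## Appendix A. Details about the MDPwGR Problem

### A.1 Proof of Claim 2.2

Optional stopping along a fastest policy between two states shows that, for $c\ge0$,
$$p_z^\top f-f(s)\le c\ \text{ for all }z=(s,a)\quad\Longrightarrow\quad\mathrm{sp}(f)\le cD.\tag{A.1}$$
Since $\Delta\ge0$, we have $p_z^\top h-h(s)\le G$. Thus $H\le GD$.

Let $f=\max h-h$, which takes values in $[0,H]$. Then $f(s)-p_z^\top f\le G$, so $f(s)^2-(p_z^\top f)^2\le2GH$. Hence
$$\mathrm{Var}_{p_z}(h)\le p_z^\top f^2-f(s)^2+2GH.$$
Averaging over $x\in\mathcal X$ cancels the first two terms. The claim follows because $\mathrm{Var}(\theta^\top V)\le G^2/4$ and $\sigma^2(z)\le2\,\mathrm{Var}(\theta^\top V)+2\,\mathrm{Var}_{p_z}(h)$. ∎

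### A.2 Proof of Claim 3.1

Here $g^*=L/4$. The function $\phi$ is even and increasing in $|u|$, with $\phi(u)=\beta u^2/8$ for $|u|\le L/\beta$. Let $m_t$ count the *move* actions up to time $t$, and let $d_t$ be the difference of the two *stay* counts. Then
$$\mathrm{Reg}(t)=\frac{Lm_t}{4t}+\phi(d_t/t).$$
Let $\ell=\lceil(LDT^2/\beta)^{1/3}\rceil$. For large $T$, we have $2D\le\ell\le T$ and $\ell/(8T)\le L/\beta$.

If $\mathbb E[m_{2T}]\ge DT/(8\ell)$, then $\mathbb E[\mathrm{Reg}(2T)]\ge LD/(64\ell)$, which suffices.

Otherwise, take $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint blocks of length $\ell$ in $(T,2T]$. Call a block *quiet* if it has no change of state and at most $\ell/2$ *move* actions. The expected number of state changes by time $2T$ is $\mathbb E[m_{2T}]/D$. So the expected number of blocks that are not quiet is at most
$$(1/D+2/\ell)\,\mathbb E[m_{2T}]<T/(4\ell).$$
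Thus some block is quiet with probability at least $1/2$.

Across a quiet block, $d_t$ changes by at least $\ell/2$. So at one of the two endpoints $t$ of that block, $|d_t|\ge\ell/4$ with probability at least $1/4$. At this time,
$$\mathbb E[\mathrm{Reg}(t)]\ge\tfrac14\,\phi\big(\ell/(8T)\big)=2^{-11}\beta\ell^2/T^2,$$
which again suffices. ∎

To check growth, suppose $x\in\mathcal X$ has *stay* masses $x_1,x_2$ and total *move* mass $m$. Its distance to the optimum is at most $2m+|x_1-x_2|$. Its suboptimality is $Lm/4+\phi(x_1-x_2)$, which dominates a positive multiple of the squared distance.

### A.3 Proof of Claim 5.2

Let $g(w)=w_1-w_2^\alpha/\alpha$. In the instance indexed by $u\in[0,1/4]$, the two actions have outcomes $(\mathrm{Ber}(\frac12),0)$ and $(\mathrm{Ber}(\frac12+u^{\alpha-1}),1)$. Playing the second action with frequency $a$ is suboptimal by
$$\int_u^a(t^{\alpha-1}-u^{\alpha-1})\,dt\ge|a-u|^\alpha/\alpha.$$
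This proves the growth condition. Since $g$ is linear in $w_1$, it also gives $\mathbb E_u[\mathrm{Reg}(T)]\ge\mathbb E_u|\hat a-u|^\alpha/\alpha$, where $\hat a$ is the realized frequency.

Compare the instances $0$ and $u=T^{-1/(2\alpha-1)}/4$. If $\mathbb E_0[\hat a]\ge u/8$, then the expected regret on instance $0$ is at least $(u/8)^\alpha/\alpha$.

Otherwise, $\Pr_0[\hat a<u/2]\ge3/4$. The Kullback–Leibler divergence from $\Pr_0$ to $\Pr_u$ is at most $(Tu/8)\cdot4u^{2\alpha-2}\le1/128$. By Pinsker's inequality, $\Pr_u[\hat a<u/2]\ge1/2$. So the expected regret on instance $u$ is at least $(u/2)^\alpha/(2\alpha)$. ∎

## Appendix B. Supporting Lemmas for Rotor-UCRL

### B.1 Proof of Lemma 4.1

We may generate the samples of each pair in advance as an i.i.d. sequence. Let $f$ be a function of one sample, with standard deviation $\varsigma$ and range in an interval of length $R>0$. Let $\hat f$ and $\hat\varsigma^2=\frac1N\sum_i(f_i-\hat f)^2$ be its empirical mean and variance. Outside four events of probability at most $e^{-\iota}$ each,
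$$|\hat f-\mathbb Ef|\le\varsigma\sqrt{2\iota/N}+R\iota/N,\qquad |\hat\varsigma-\varsigma|\le2R\sqrt{\iota/N}.\tag{B.1}$$
The first bound is Bernstein's inequality. The second is trivial for $N=1$. For $N\ge2$ it follows from Theorem 10 of Maurer and Pontil (2009), which bounds each one-sided deviation of $\hat\varsigma\sqrt{N/(N-1)}$ from $\varsigma$ by $R\sqrt{2\iota/(N-1)}$ with probability at least $1-e^{-\iota}$.

For $\omega\in\Omega_N$, Cauchy–Schwarz gives $|\sum_i\omega_if_i-\hat f|\le\hat\varsigma\sqrt{2\iota/N}$. Hence
$$\Big|\sum_i\omega_if_i-\mathbb Ef\Big|\le3\varsigma\sqrt{\iota/N}+4R\iota/N.\tag{B.2}$$

Next take $\omega_i^+=(1+c(f_i-\hat f))/N$ with $c=\min\{1/R,\sqrt{2\iota/N}/\hat\varsigma\}$. Then $\omega^+\in\Omega_N$, and
$$\sum_i\omega_i^+f_i=\hat f+c\hat\varsigma^2\ge\hat f+\hat\varsigma\sqrt{2\iota/N}-\frac{R\iota}{2N}\ge\mathbb Ef-\frac{5R\iota}N.\tag{B.3}$$

We apply these bounds to $K+S+1$ functions.

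* **The $K$ outcome coordinates.** Here $\varsigma\le1/2$, and errors are at most 1. So (B.2) gives the second bound in part 1.
* **The $S$ successor indicators.** Summing the first bound in (B.1), and noting that $\ell_1$ distances are at most 2, gives the first bound in part 1. For $|\lambda(j)|\le1$, (B.2) and the AM–GM inequality give
$$|\lambda(j)|\,|\bar p_z(\omega)(j)-p_z(j)|\le\frac\eta8p_z(j)\lambda(j)^2+\frac{18\iota}{\eta N}+\frac{4\iota}N .$$
Summing over $j$ proves part 2, for all $\eta\le1/8$ at once.
* **The function $\theta^\top V+h(s')$.** Take $R=2LD$. Since $\gamma\ge160\iota/N$, (B.2) and (B.3) give part 3. ∎

### B.2 Proof of Lemma 4.2

By Lemma 4.1, $p_z\in\mathcal C_z$ throughout the run. Each $U_j$ is the limit of value iteration from zero. So it is at most the true minimal hitting time, and hence at most $D$. It is also nondecreasing in time, because the sets $\mathcal C_z$ shrink.

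Let $N^+=\max\{1,N(z)\}$, where $N(z)$ is the current count. The $\ell_1$ diameter of $\mathcal C_z$ is at most $6\sqrt{S\iota/N^+}$. So a minimizing pair $z=(s,a)$ with $s\neq j$ satisfies
$$p_z^\top U_j\le U_j(s)-1+3\tilde D\sqrt{S\iota/N^+}.\tag{B.4}$$
By the AM–GM inequality, each step of a trip satisfies
$$\tfrac12\le\big[U_j(s_t)-U_j(s_{t+1})\big]+\big[U_j(s_{t+1})-p_{z_t}^\top U_j\big]+5D^2S\iota/N^+ .$$
Sum this over the $n'$ steps of the first $r$ trips.

* The first brackets total at most $Dr+S^2D$. They telescope within each trip, apart from increases of the $S^2$ numbers $U_j(s)\in[0,D]$.
* The second brackets are martingale differences with range at most $D$, after truncating $U_j$ at $D$. The truncation changes nothing when Lemma 4.1 holds. Hoeffding's lemma with parameter $2/D^2$ and Ville's inequality bound their sum by $n'/4+D^2\iota/2$, uniformly in time, with probability at least $1-e^{-\iota}$.
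* The last terms total at most $5D^2SZ\iota^2$.

Rearranging gives $n'=O(Dr+D^2SZ\iota^2)$.

Since $\tilde D\le D$, calibration has at most $36S\iota D^2+1$ rounds. When it stops, the right side of (B.4) is at most $U_j(s)-1/2$. The minimizing stationary policy therefore reaches $j$ in expected time at most $2\tilde D$. Hence $D\le\hat D\le2D$, and each count is at least $36S\iota\tilde D^2\ge9S\iota D^2$. ∎

### B.3 Proof of Lemma 4.3

Linear programming duality gives $f$ with $\sigma^2(z)+p_z^\top f-f(s)\le\sigma_*^2$ for all $z$. By (A.1), $\mathrm{sp}(f)\le D\sigma_*^2$. If $\sigma_*=0$, then $f$ is constant, every $\sigma(z)$ vanishes, and the lemma is immediate.

Otherwise, shift $f$ into $[D\sigma_*^2,2D\sigma_*^2]$. Then
$$p_z^\top f\le f(s)\exp\Big(\frac1D-\frac{\sigma^2(z)}{2D\sigma_*^2}\Big).$$
So $f(s_{n+1})\exp\big(\sum_{t\le n}\sigma^2(z_t)/(2D\sigma_*^2)-n/D\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
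$$\sum_{t\le n}\sigma^2(z_t)\le2\sigma_*^2(n+2D\iota)\qquad\text{for all }n.$$
This gives the first bound.

For the second, we use the inequality of Freedman (1975). Consider a martingale whose increments are at most $R$. With probability at least $1-e^{-\iota}$, it is at most $\sqrt{2W\iota}+R\iota$ at all times when its total conditional variance is at most $W$. Apply this to $-\Xi$ with $R=2LD$ and $W=4\sigma_*^2\tau$. ∎

### B.4 Proof of Lemma 4.4

Since $g$ is defined only on the cube, we argue inside the cube. First,
$$\|\nabla B(w')-\nabla B(w)\|_1^2\le\beta\,(\nabla B(w')-\nabla B(w))^\top(w'-w).\tag{B.5}$$
If $B$ is twice continuously differentiable, let $Q\succeq0$ be its average Hessian on the segment, let $d=w'-w$, and let $\mathbf s$ be the sign vector of $Qd$. Then
$$\|Qd\|_1^2=(\mathbf s^\top Qd)^2\le(\mathbf s^\top Q\mathbf s)(d^\top Qd)\le\beta\,d^\top Qd.$$
The general case follows by mollification for interior points, and then by continuity of $\nabla B$.

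Let $w_i=w+2^{-i}(w^*-w)$. Then $w_0=w^*$, $\nabla B(w_0)=0$ and $w_{i+1}-w_i=w-w_{i+1}$. Convexity and $B\ge0$ give
$$\nabla B(w_i)^\top(w_{i+1}-w_i)\ge0,\qquad \nabla B(w_{i+1})^\top(w_{i+1}-w_i)\le B(w).$$
By (B.5), consecutive gradients differ by at most $\sqrt{\beta B(w)}$. So, for every integer $J\ge0$,
$$\|\nabla B(w)\|_1\le J\sqrt{\beta B(w)}+\beta2^{-J}.$$
Letting $J\to\infty$ proves the first assertion.

For the second, take $J=\lceil\log_2\tau\rceil\le\frac32\iota$. Choose $w''$ on the segment from $w$ to $w'$ with $\|w''-w\|_\infty\le\min\{a,1\}$ and $\|w'-w''\|_\infty\le a'$. By smoothness,
$$B(w'')\le B(w)+Ja\sqrt{\beta B(w)}+\beta/\tau+\beta a^2/2\le2B(w)+\beta\iota^2a^2+\beta/\tau.$$
Finally, $B(w')\le B(w'')+2La'$. ∎

### B.5 Proof of Lemma 4.8

(a) Let $r=(|q-p|-\frac\eta8p)^+$. In the definition of closeness, take $\lambda$ to be the sign of $q-p$ on the support of $r$, and zero elsewhere. This gives $\|r\|_1\le\gamma$. From $|q-p|\le\frac\eta8p+r$ and $p\le q+|q-p|$, we obtain
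$$|q-p|\le\eta p+r,\qquad |q-p|\le\eta q+2r.$$

Clip $q$ entrywise to $[(1-\eta)p,(1+\eta)p]$. This moves it by at most $\gamma$ in $\ell_1$, so its total mass is within $\gamma$ of 1. Restore mass 1 by moving suitable entries toward those of $p$. This stays in the box and costs at most another $\gamma$. The result is $p'$. Exchanging the roles of $p$ and $q$, with $2r$ in place of $r$, gives $q'$.

(b) We follow the argument of O'Cinneide (1993). On the states where $x$ has positive mass, use the policy $\pi(a\mid s)\propto x(s,a)$. Under $q$, these states split into closed irreducible classes. The classes are the same under $q'$, because the two kernels have the same zero entries.

We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). In an irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the products of their transition probabilities.

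Passing from $q$ to $q'$ multiplies each such product by a factor in $[(1-\eta)^S,(1+\eta)^S]$. By (4.7), each stationary probability changes by a factor in $[(1+4S\eta)^{-1},1+4S\eta]$. Define $x'$ from these new stationary distributions, keeping the policy $\pi$ and the mass of each class. Then $|x'-x|\le4S\eta\,x$. ∎
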